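# Logarithmically Accurate Asymptotics for the Classical Capacity of Entanglement-Breaking Channels with Positive Dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest number of classical messages that can be sent through $n$ uses of a channel at a fixed error probability. The channel is either a finite-dimensional entanglement-breaking channel, with entangled codewords allowed, or a classical-quantum channel with an arbitrary input set and a finite-dimensional output. Assuming positive dispersion, we determine the logarithm of this number up to $O(\log n)$. It equals the Gaussian approximation maximized, at the given blocklength, over all single-use ensembles. The best remainder previously known for these classes was $o(\sqrt n)$. In particular, entangled codewords gain at most $O(\log n)$ bits over product codewords on every entanglement-breaking channel with positive dispersion.

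## I. Introduction

The theorem of Holevo [1] and Schumacher–Westmoreland [2] identifies the classical capacity of a quantum channel $\mathcal W$ with its regularized Holevo capacity. Regularization is needed in general [3]. For entanglement-breaking (EB) channels, Shor [4] showed that the single-use quantity $\chi$ suffices, and Wilde–Winter–Yang [5] proved the strong converse.

Let $M^*(\mathcal W^n,\varepsilon)$ be the size of the largest length-$n$ code with average error at most $\varepsilon$. Extending the classical results of Strassen [6] and Polyanskiy–Poor–Verdú [7], Tomamichel and Tan [8, Thm. 4] proved
$$\log M^*(\mathcal W^n,\varepsilon)=n\chi+\sqrt{nv_\varepsilon}\,\Phi^{-1}(\varepsilon)+o(\sqrt n) \tag{1}$$
for classical-quantum (c-q) channels with arbitrary inputs, and deduced it for image-additive channels. Here $v_\varepsilon$ is the dispersion and $\Phi$ is the standard normal distribution function. Their remainder is $O(\log n)$ under two further hypotheses: $v_\varepsilon>0$, and the channel has finitely many output states.

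Song and Fang [9] recently proved (1), with remainder $o(\sqrt n)$, for EB channels, Hadamard channels, qubit channels and several other classes. They also found an EB channel with positive dispersion whose remainder is at least of order $n^{1/3}$. Thus the first two terms of (1) cannot be logarithmically accurate for all EB channels. A third-order expansion with entangled codewords is known for depolarizing and unital qubit channels with positive dispersion [10].

These results leave open what the terms between $\sqrt n$ and $\log n$ are, and whether entangled codewords can change them. We answer both questions for c-q and EB channels with $v_\varepsilon>0$. The answer has the same form as the result of Fang and Song [11] for entanglement-assisted coding. Their theorem does not give ours, because assistance can increase the capacity of an EB channel already at first order.

### A. Main Contributions

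1. We prove a single-letter formula for $\log M^*$ with remainder $O(\log n)$ for c-q and EB channels with $v_\varepsilon>0$ (Theorem 2). No finiteness, symmetry or smoothness of the channel image is assumed.

2. We evaluate the formula, still for $v_\varepsilon>0$. A sufficient condition on the image gives (1) with remainder $O(\log n)$ (Corollary 4). For EB channels with positive definite outputs, the correction to (1) is a finite sum of rational powers of $n$, up to $O(\log n)$ (Corollary 5).

3. We prove a one-shot converse that compares a correlated output with an adaptively chosen product state, at a cost of only $O(\log n)$ (Proposition 9).

The difficulty is that an EB channel measures its inputs, and each outcome steers the rest of an entangled codeword. This resembles feedback, which can improve even the second-order term [12]. We show that steering costs relative entropy, and that this cost exceeds the benefit up to $O(\log n)$.

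Several ingredients come from earlier work. Song and Fang [9] also visit the channel uses in random order and track conditional single-use outputs. Removing correlations by conditioning goes back to wringing [13] and correlation rounding [14, 15]. The cost that we track is a version of dual total correlation [16]. We also use Lindeberg's replacement method for martingales, as in [17], and an analytic family of operators of the kind used in complex interpolation [18].

## II. Preliminaries

Logarithms are natural. We write $\mathcal S$ for the states on a $d$-dimensional output space, $\|\cdot\|$ for the Hilbert–Schmidt norm, and $\|\cdot\|_1$ for the trace norm. For a random matrix, $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The logarithm of a state $\theta$ is set to zero on its kernel, so $\theta^{\mathrm is}=e^{\mathrm is\log\theta}$ is unitary.

We fix $\varepsilon\in(0,1)$ and put $z=\Phi^{-1}(\varepsilon)$. Positive constants $C,c$ may change from line to line and depend only on the channel and on $\varepsilon$. The blocklength is always sufficiently large.

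### A. Channels and Codes

A *c-q channel* is a map $\mathcal W:\mathcal X\to\mathcal S$ on an arbitrary set, with $\mathcal W^n(x^n)=\bigotimes_i\mathcal W(x_i)$. An *EB channel* has a finite-dimensional quantum input and the form [19]
$$\mathcal W(\rho)=\sum_y\operatorname{tr}(E_y\rho)\,\omega(y),$$
where $\{E_y\}$ is a finite POVM with nonzero elements and the $\omega(y)$ are states. Its codewords are arbitrary states of $n$ inputs. Decoders are arbitrary POVMs. We write $M^*_{\rm sep}$ for the optimal code size with separable codewords.

Let $\mathcal S_\circ$ be the closure of the image of $\mathcal W$. We restrict the output space to the joint support of $\mathcal S_\circ$.

Call an $n$-partite state $\rho^n$ *admissible* if there are random states $\omega_1,\dots,\omega_n$, taking finitely many values, such that
$$\rho^n=\mathbb E[\omega_1\otimes\dots\otimes\omega_n],\qquad \rho_i^*:=\mathbb E[\omega_i\mid\omega_j,\ j\ne i]\in\mathcal S_\circ\quad\text{for all }i. \tag{2}$$
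Outputs of c-q channels are admissible, with deterministic $\omega_i$. For an EB channel, measure all inputs and put $\omega_i=\omega(y_i)$. Given the other outcomes, the mean of $\omega_i$ is $\mathcal W$ applied to the conditional state of input $i$. The image is convex, so (2) holds. The converse uses only admissibility.

### B. Information Quantities

Let $H$ be the von Neumann entropy, and put
$$D(\theta\|\sigma)=\operatorname{tr}\theta(\log\theta-\log\sigma),\qquad V(\theta\|\sigma)=\operatorname{tr}\theta(\log\theta-\log\sigma)^2-D(\theta\|\sigma)^2 .$$
For a probability measure $P$ on $\mathcal S_\circ$ with mean $\bar P$, define
$$I(P)=\int D(\theta\|\bar P)\,dP,\qquad V(P|\sigma)=\int V(\theta\|\sigma)\,dP,\qquad V(P)=V(P|\bar P).$$
Note that $V(P)\le2\int\operatorname{tr}\theta\log^2\theta\,dP+2\operatorname{tr}\bar P\log^2\bar P\le C$.

Put $\chi=\max_PI(P)$. By [8, Thm. 2] there is a state $\sigma_*>0$ with $D(\theta\|\sigma_*)\le\chi$ on $\mathcal S_\circ$. Let $\Gamma$ be the set where equality holds. The set $\Pi$ of maximizers of $I$ consists of the measures on $\Gamma$ with mean $\sigma_*$. Let $v_{\min}$ and $v_{\max}$ be the extreme values of $V$ on $\Pi$. The dispersion $v_\varepsilon$ is $v_{\min}$ for $\varepsilon\le\frac12$ and $v_{\max}$ otherwise.

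We have
$$\chi-I(P)=D(\bar P\|\sigma_*)+\int\big(\chi-D(\theta\|\sigma_*)\big)\,dP. \tag{3}$$
Pinsker's inequality and weak compactness therefore give
$$\|\bar P-\sigma_*\|_1^2\le2(\chi-I(P)),\qquad v_{\min}-o(1)\le V(P)\le v_{\max}+o(1)\ \text{ as }I(P)\to\chi. \tag{4}$$

The Nussbaum–Szkoła variable [20, 21] of $\theta=\sum_ar_a|a\rangle\langle a|$ and $\sigma=\sum_bs_b|b\rangle\langle b|$ equals $\log(r_a/s_b)$ with probability $r_a|\langle a|b\rangle|^2$. It has mean $D(\theta\|\sigma)$ and variance $V(\theta\|\sigma)$. After centering, its characteristic function is
$$\varphi_{\theta,\sigma}(k)=e^{-\mathrm ikD(\theta\|\sigma)}\operatorname{tr}\big(\theta\,\theta^{\mathrm ik}\sigma^{-\mathrm ik}\big).$$
Put $\mathcal U=\{\sigma\in\mathcal S:\sigma\ge\sigma_*/2\}$ and $\delta(\theta,\theta')=\|\sqrt\theta-\sqrt{\theta'}\|$. The following lemma is proved in Appendix A.

**Lemma 1.** *Let $\theta,\theta'\in\mathcal S$ and $\sigma,\sigma'\in\mathcal U$, and write $\delta=\delta(\theta,\theta')$. Then $\delta^2\le D(\theta\|\theta')$. The Nussbaum–Szkoła variable of $(\theta,\sigma)$ has fourth moment at most $C$. Moreover,*
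$$|D(\theta\|\sigma)-D(\theta'\|\sigma')|+|V(\theta\|\sigma)-V(\theta'\|\sigma')|\le C\delta+C\|\sigma-\sigma'\|_1,$$
$$\big|\partial_k^p(\varphi_{\theta,\sigma}-\varphi_{\theta',\sigma})(k)\big|\le C\delta|k|^{2-p}\qquad(|k|\le\tfrac14,\ p=0,1,2).$$

## III. Main Results

### A. An Approximation with Logarithmic Remainder

Define
$$G_n=\sup_P\Big\{nI(P)+\sqrt{nV(P)}\,\Phi^{-1}(\varepsilon)\Big\},$$
where $P$ ranges over all probability measures on $\mathcal S_\circ$. By Carathéodory's theorem, any $P$ can be replaced by a measure with at most $d^2+2$ atoms and the same $\bar P$, $I(P)$ and $V(P)$. The dimension of this optimization is thus independent of $n$.

**Theorem 2.** *Let $\varepsilon\in(0,1)$. Let $\mathcal W$ be a c-q channel with finite-dimensional output or a finite-dimensional EB channel. If $v_\varepsilon>0$, then*
$$\log M^*(\mathcal W^n,\varepsilon)=G_n+O(\log n).$$
*The lower bound is attained by product codewords.*

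**Corollary 3.** *For a finite-dimensional EB channel with $v_\varepsilon>0$,*
$$0\le\log M^*(\mathcal W^n,\varepsilon)-\log M^*_{\rm sep}(\mathcal W^n,\varepsilon)\le C\log n .$$

*Remark 1.* By (4), $G_n=n\chi+z\sqrt{nv_\varepsilon}+o(\sqrt n)$, so the theorem refines (1). The order of its remainder is optimal, since $\log M^*-G_n=\frac12\log n+O(1)$ for the binary symmetric channel [7].

*Remark 2.* The formula also describes $M^*_{\rm sep}$ for any finite-dimensional quantum channel with $v_\varepsilon>0$. Indeed, the success probability is linear in each codeword, so separable codewords may be taken to be products. This is the c-q case.

*Summary of the proof.* The direct part is random coding with an ensemble that depends on $n$. For the converse, we reveal the states $\omega_i$ in (2) one at a time, the first $\Theta(n/\log n)$ of them in random order. If the conditional states of the unrevealed sites can still move, the codeword loses relative entropy. Let $S$ be the expected accumulated loss, suitably truncated. It lowers the success probability by order $S/\sqrt n$. The correlations raise it by at most order $(\sqrt{S\log n}+S/\log n)/\sqrt n$. The net gain is $O(\log n/\sqrt n)$, which corresponds to $O(\log n)$ in $\log M^*$.

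### B. Evaluating the Approximation

**Corollary 4.** *In addition to the hypotheses of Theorem 2, suppose that*
$$\chi-D(\theta\|\sigma_*)\ge c\min_{\theta'\in\Gamma}\delta(\theta,\theta')^2\qquad(\theta\in\mathcal S_\circ).$$
*Suppose also that $\Gamma$ is finite or that $V(\cdot\|\sigma_*)$ is constant on $\Gamma$. Then*
$$\log M^*(\mathcal W^n,\varepsilon)=n\chi+\sqrt{nv_\varepsilon}\,\Phi^{-1}(\varepsilon)+O(\log n).$$

Every finite $\mathcal S_\circ$ satisfies the additional hypotheses, so this contains the logarithmic case of [8, Thm. 4].

**Corollary 5.** *Let $\mathcal W$ be a finite-dimensional EB channel with $v_\varepsilon>0$, all of whose outputs are positive definite. There are finitely many rationals $q_j\in(0,\frac12)$ and reals $c_j$, possibly none, such that*
$$\log M^*(\mathcal W^n,\varepsilon)=n\chi+\sqrt{nv_\varepsilon}\,\Phi^{-1}(\varepsilon)+\sum_jc_jn^{q_j}+O(\log n).$$

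*Example.* For c-q channels, every exponent in $(0,\frac12)$ occurs. Let $\sigma_*$ be uniform on three letters, and let $\theta_0$ be a distribution with three distinct positive entries. The vectors $1,\log\theta_0,\log^2\theta_0$ are linearly independent, so $D(\cdot\|\sigma_*)$ and $V(\cdot\|\sigma_*)$ are local coordinates near $\theta_0$. Call their values there $\chi$ and $v$.

For $r>2$, choose a curve $\theta_u$, $|u|\le u_0$, with $D(\theta_u\|\sigma_*)=\chi-|u|^r$ and $V(\theta_u\|\sigma_*)=v+u$. Let $\mathcal S_\circ$ consist of all cyclic shifts of this curve. Then (3), Pinsker's inequality, Lemma 1 and Jensen's inequality give
$$G_n=n\chi+\max_u\big\{z\sqrt{n(v+u)}-n|u|^r\big\}+O(1).$$
For $\varepsilon\ne\frac12$, the remainder in (1) is therefore $\Theta(n^{(r-2)/(2r-2)})$.

We do not treat zero dispersion or the non-EB classes in [9], and we do not determine the coefficient of $\log n$. It would be interesting to know whether Corollary 3 holds with a constant in place of $C\log n$.

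## IV. Proofs: Geometry of the Channel Image

### A. Affine Bounds on the Relative Entropy

A *certificate* is a pair $(\sigma,L)$, with $\sigma\in\mathcal U$ and $L$ an affine function, such that
$$D(\theta\|\sigma)\le L\big(V(\theta\|\sigma)\big)\quad(\theta\in\mathcal S_\circ),\qquad\|\sigma-\sigma_*\|_1\le Cn^{-1/4},\qquad|L(0)-\chi|+|L'|\le Cn^{-1/2}.$$
For instance, $(\sigma_*,\chi)$ is a certificate. Put $F(v)=(G_n-z\sqrt{nv})/n$, so that $I(P)\le F(V(P))$ for all $P$.

**Proposition 6.** *Assume $v_\varepsilon>0$.*

*(a) There are constants $a,v_1>0$ and a certificate $(\sigma^-,L^-)$ with $nL^-(v)\le G_n-a\sqrt n$ for $0\le v\le v_1$.*

*(b) Fix $v_*>0$. For each $w\ge v_*$ there is a certificate $(\sigma^w,L^w)$ with*
$$L^w(v)\le F(v)+C(v-w)^2/\sqrt n\qquad(v\ge0).$$
*The constants depend on $v_*$ but not on $w$.*

*Proof.* Let $h$ be concave and continuously differentiable, with $|h'|\le C/\sqrt n$. For $\sigma\in\mathcal U$, maximize $I(P)+h(V(P|\sigma))$ over $P$. Since $I(P)=H(\bar P)-\int H\,dP$ and $H$ is strictly concave, all maximizers have the same mean $\mathcal T(\sigma)$. By compactness, $\mathcal T$ is continuous.

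Every maximizer has $I(P)\ge\chi-C/\sqrt n$. Hence (4) gives $\|\mathcal T(\sigma)-\sigma_*\|_1\le Cn^{-1/4}$, and $\mathcal T$ maps $\mathcal U$ into itself. Brouwer's theorem yields a state $\sigma$ and a maximizer $P$ with $\bar P=\sigma$. The derivative of the objective at $P$ towards any point mass is nonpositive. This says that $(\sigma,L)$ is a certificate, where
$$L(v)=I(P)-h'(V(P))\,(v-V(P)).$$

Suppose $z\le0$, so that $F$ is concave. For (b) take $h(v)=-F'(w)v$. Then
$$L(v)\le F(w)+F'(w)(v-w)=F(v)+\frac{|z|(\sqrt v-\sqrt w)^2}{2\sqrt{nw}} .$$
For (a) take $h(v)=-\lambda v/\sqrt n$ and $v_1=v_{\min}/2$. By (4), $nL(v)\le n\chi-\lambda v_{\min}\sqrt n/3$ for $v\le v_1$. Since $G_n\ge n\chi-|z|\sqrt{nv_{\min}}$, a large fixed $\lambda$ gives (a).

Suppose $z>0$. Then $(\sigma_*,\chi)$ proves (a), with $a=z\sqrt{v_{\max}}$ and $v_1=1$. For (b) take $h=-F$ on $[v_{\max}/2,\infty)$, continued by its tangent to the left. This function is strictly increasing. Comparison with a measure in $\Pi$ of variance $v_{\max}$ gives $V(P)\ge v_{\max}-o(1)$. Thus $L$ lies below the tangent of the convex function $F$ at $V(P)$, and $L\le F$. ∎

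### B. Proofs of Corollaries 4 and 5

*Proof of Corollary 4.* Let $P$ be finitely supported and attain $G_n$ to within one. Put $\Delta=\chi-I(P)$, so $\Delta\le C/\sqrt n$. Move each atom to a nearest point of $\Gamma$, obtaining $P'$. By (3), (4), the growth condition and Lemma 1,
$$|V(P)-V(P'|\sigma_*)|+\|\bar P'-\sigma_*\|_1\le C\sqrt\Delta .$$
If $\Gamma$ is finite, $\Pi$ is a polytope. Hoffman's bound [22] states that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. It places $P'$ within $C\sqrt\Delta$ of $\Pi$.

Under either hypothesis, therefore, $V(P)$ is within $C\sqrt\Delta$ of $[v_{\min},v_{\max}]$. Consequently
$$0\le G_n-n\chi-z\sqrt{nv_\varepsilon}\le1-n\Delta+C\sqrt{n\Delta}\le C.\qquad∎$$

*Proof of Corollary 5.* Write $G_n=n\,h(n^{-1/2})$, where $h(t)=\max_P\{I(P)+tz\sqrt{V(P)}\}$ for $t\in[0,1]$. Ensembles with $d^2+2$ atoms form a compact semialgebraic set, and $I$ and $V$ are analytic near it. Hence $h$ is globally subanalytic and has a convergent Puiseux series at $0^+$ [23]. By (4), $h(t)=\chi+tz\sqrt{v_\varepsilon}+o(t)$. Keep the finitely many terms of order below $t^2$. ∎

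## V. Proofs: The Logarithmic Approximation

### A. Direct Part of Theorem 2

We use two known bounds. Li [24] constructs, for states $\rho,\sigma$ with Nussbaum–Szkoła variable $Z$ and any real $R$, a test $T$ with
$$\operatorname{tr}\sigma T\le e^{-R},\qquad\operatorname{tr}\rho(1-T)\le\Pr[Z\le R].$$
If $\rho$ is the joint input-output state of a finite ensemble and $\sigma$ is the product of its marginals, random coding [25, 26] gives, for any $b>0$, a code of size $M$ with error at most
$$(1+b)\operatorname{tr}\rho(1-T)+(2+b+b^{-1})M\operatorname{tr}\sigma T.$$

Let $P$ be finitely supported and attain $G_n$ to within one. Then $\chi-I(P)\le C/\sqrt n$. Also $V(P)\ge v_\varepsilon/2$. This follows from (4) if $z\le0$, and from $G_n\ge n\chi+z\sqrt{nv_{\max}}$ if $z>0$.

For $n$ copies of $P$, the variable $Z$ is a sum of i.i.d. terms with mean $I(P)$, bounded fourth moment, and variance $V(P)+\operatorname{Var}_PD(\theta\|\bar P)$. By (3), (4) and Lemma 1,
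$$\operatorname{Var}_PD(\theta\|\bar P)\le\int\big(D(\theta\|\bar P)-\chi\big)^2dP\le C/\sqrt n .$$
For $R=G_n-\log n$, the Berry–Esseen theorem thus gives $\Pr[Z\le R]\le\varepsilon-3/\sqrt n$. With $b=n^{-1/2}$ and $M=\lfloor e^R/n^2\rfloor$, the error is at most $\varepsilon-1/\sqrt n$. Replacing each atom by a channel output within trace distance $n^{-2}$ adds at most $1/n$. ∎

### B. Revealing an Admissible State

Fix an admissible state and a representation (2). With $a,v_1$ from Proposition 6, put
$$p_0=\Phi(-2-2|z|),\qquad v_*=\min\{v_1/3,\ p_0a^2/1024\}.$$
Let $V_+\ge v_*$ bound $V$ on $\mathcal S\times\mathcal U$, and put $q=v_*/V_+$. Set
$$t_0=\lceil\sqrt n\log n\rceil,\qquad\tau=\lfloor\gamma n/\log n\rfloor,\qquad m=n-\tau,\qquad R=G_n+A\log n .$$
The constants $\gamma$, $K$ (used below) and $A$ will be fixed in this order. No constant $C,c$ depends on $A$ or on the admissible state.

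**Order and conditional states.** Let $\pi$ be a uniform permutation independent of the $\omega_i$. We visit the sites $J_1,\dots,J_n$, where $J_t=\pi(t)$ for $t\le\tau$. Let $\mathcal F_t$ be generated by $(J_u,\omega_{J_u})_{u\le t}$, and let $\mathcal F_t^-$ be generated by $\mathcal F_{t-1}$ and $J_t$. The order after time $\tau$ is $\mathcal F_\tau$-measurable and is specified below.

For a site $i$ not visited by time $t$, put
$$\rho_{i,t}=\mathbb E[\omega_i|\mathcal F_t]=\mathbb E[\rho_i^*|\mathcal F_t],\qquad g_{i,t}=H(\rho_{i,t})-\mathbb E[H(\rho_i^*)|\mathcal F_t]\in[0,\log d].$$
For an $\mathcal F_t$-measurable state $\sigma$ whose support contains that of $\rho_{i,t}$,
$$\mathbb E[D(\rho_i^*\|\sigma)|\mathcal F_t]=D(\rho_{i,t}\|\sigma)+g_{i,t}. \tag{5}$$

Write $\operatorname{av}_t$ for the average over sites not visited by time $t$. Let $w$ be the smallest point of $v_*+n^{-1}\mathbb N_0$ that is at least $\operatorname{av}_{t_0}V(\rho_{i,t_0}\|\sigma_*)$. For $0\le t\le\tau$ define
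$$g_t=\operatorname{av}_tg_{i,t},\qquad\Lambda_t=\sum_{u=1}^tg_{J_u,u-1},\qquad \bar v_t=\begin{cases}\operatorname{av}_tV(\rho_{i,t}\|\sigma_*),&t<t_0,\\ \operatorname{av}_tV(\rho_{i,t}\|\sigma^w),&t\ge t_0.\end{cases}$$

**Four kinds of history.** Let $\mathcal A_t=\{\Lambda_t\le K\sqrt n\}$. The following events in $\mathcal F_\tau$ partition the probability space:
$$\mathcal B_1=\mathcal A_\tau^c,\qquad\mathcal B_2=\mathcal A_\tau\cap\{\bar v_\tau<2v_*\},$$
$$\mathcal B_3=\mathcal A_\tau\cap\{\bar v_\tau\ge2v_*,\ g_\tau>n^{-1/4}\},\qquad\mathcal G=\mathcal A_\tau\cap\{\bar v_\tau\ge2v_*,\ g_\tau\le n^{-1/4}\}.$$
On $\mathcal G$, call a remaining site *regular* if $V(\rho_{i,\tau}\|\sigma^w)\ge v_*$ and $g_{i,\tau}\le2g_\tau/q$. At least $qm$ sites satisfy the first condition, and at most $qm/2$ violate the second. So at least $qm/2$ sites are regular. We visit them last. Apart from this rule, the remaining sites are visited in increasing order.

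**Reference states.** At time $t$ we use the certificate
$$(\sigma_t,L_t)=\begin{cases}(\sigma_*,\chi),&t\le t_0,\\(\sigma^-,L^-),&t>\tau\text{ and }\mathcal B_2\text{ occurs},\\(\sigma^w,L^w),&\text{otherwise.}\end{cases}$$
Put $\theta_t=\rho_{J_t,t-1}$, $D_t=D(\theta_t\|\sigma_t)$ and $V_t=V(\theta_t\|\sigma_t)$. Then
$$\theta_t=\mathbb E[\omega_{J_t}|\mathcal F_t^-]=\mathbb E[\omega_{J_t}|\mathcal F_t^-,\pi].$$
For $t>\tau$ also put $\vartheta_t=\rho_{J_t,\tau}$ and $\delta_t=\delta(\theta_t,\vartheta_t)$.

**Lemma 7.** *There is a constant $C_1$ such that, for all $t$,*
$$D_t\le L_t(V_t)-\tfrac12g_{J_t,t-1}+C_1/n. \tag{6}$$
*For $t\le u\le\tau$,*
$$\mathbb E[g_u|\mathcal F_t]\le g_t,\qquad\mathbb E[(\bar v_u-\bar v_t)^2|\mathcal F_t]\le C\big(g_t+n^{-1}+n^{-1/2}1_{t<t_0}\big). \tag{7}$$
*For $t>\tau$, we have $\mathbb E[\delta_t^2|\mathcal F_\tau]\le g_{J_t,\tau}$.*

*Proof.* Apply the certificate to $\rho_{J_t}^*\in\mathcal S_\circ$ and take the expectation given $\mathcal F_t^-$. With $g=g_{J_t,t-1}$, identity (5) and Lemma 1 give $D_t+g\le L_t(V_t)+C\sqrt{g/n}$. This implies (6).

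Given $\mathcal F_u$ with $u\le\tau$, the site $J=\pi(n)$ is uniform among unvisited sites and independent of the $\omega_i$. Apply (5) to $D(\rho_J^*\|\rho_{J,t})$ at times $u$ and $t$ to get
$$\mathbb E\big[g_u+\operatorname{av}_uD(\rho_{i,u}\|\rho_{i,t})\,\big|\,\mathcal F_t\big]=g_t .$$
This proves the first part of (7). Let $\sigma$ be the reference state in $\bar v_t$. The process $\operatorname{av}_uV(\rho_{i,t}\|\sigma)$, for $t\le u\le\tau$, is a martingale starting at $\bar v_t$ with increments $O(1/n)$. By Lemma 1, its squared distance from $\bar v_u$ is at most
$$C\operatorname{av}_uD(\rho_{i,u}\|\rho_{i,t})+Cn^{-1/2}1_{t<t_0}.$$
This proves the second part. Finally, (5) gives $\mathbb E[D(\theta_t\|\vartheta_t)|\mathcal F_\tau]\le g_{J_t,\tau}$, and $\delta_t^2\le D(\theta_t\|\vartheta_t)$. ∎

**Amplitudes and martingales.** For real $s$ define the Hilbert–Schmidt unit vectors
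$$y_t(s)=e^{-\mathrm isD_t}\sigma_t^{-\mathrm is}\theta_t^{\mathrm is}\,\omega_{J_t}^{1/2},\qquad Y_t(s)=\bigotimes_{u\le t}y_u(s),$$
with factor $u$ placed at site $J_u$. Consider the observable
$$\ell_t(s)=\log\theta_t-\theta_t^{-\mathrm is}(\log\sigma_t)\theta_t^{\mathrm is}-D_t.$$
Let $\eta_t,\eta_t'$ be additional independent uniform signs. Let $\zeta_t(s)$ be the mean of $\ell_t(s)$ in the state $\omega_{J_t}$, plus $\eta_t$ times its standard deviation in that state. Put $N_t(s)=\sum_{u\le t}\zeta_u(s)$ and $N_t=N_t(0)$. In martingale statements, the past includes the earlier signs. The next lemma is proved in Appendix B.

**Lemma 8.** *Let $|s|,|s'|\le1$ and $k=s-s'$.*

1. *Given $\mathcal F_t^-$, the variable $\zeta_t(s)$ has mean zero, variance $V_t$, and $\mathbb E[e^{|\zeta_t(s)|/4}|\mathcal F_t^-]\le C$. Also $\|Y_t'(s)\|^2=\mathbb E_\eta N_t(s)^2$.*
2. *$\mathbb E[\langle y_t(s'),y_t(s)\rangle|\mathcal F_t^-]=\varphi_{\theta_t,\sigma_t}(k)$.*
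3. *$\big\|\langle Y_t(s'),Y_t(s)\rangle-\mathbb E_\eta e^{\mathrm ikN_t}\big\|_{L^2}\le C(|s|+|s'|)(\sqrt n|k|+nk^2)$.*

Put $r_t=\max\{\bar v_t,v_*\}^{1/2}$. Define $B_0=0$ and, for $t<\tau$,
$$B_{t+1}-B_t=\frac{\zeta_{t+1}(0)+(r_t^2-\bar v_t)^{1/2}\eta_{t+1}'}{r_t}.$$
Since $\mathbb E[V_{t+1}|\mathcal F_t]=\bar v_t$, these increments have conditional mean zero and variance one. They also have a bounded conditional exponential moment. By Bernstein's martingale inequality, we can fix $\gamma$ so small that
$$\Pr[|B_\tau|>\sqrt n]\le n^{-4},\qquad\Pr[|N_\tau(s)|>\sqrt{v_*n}]\le n^{-4}\quad(|s|\le1). \tag{8}$$
Burkholder's inequality gives $\|N_t(s)\|_{L^4}\le C\sqrt n$.

### C. A One-Shot Converse

By Lemma 1, we can choose $s_0\in(0,\frac1{12}]$ such that $|\varphi_{\theta,\sigma}(k)|\le e^{-v_*k^2/4}$ whenever $\sigma\in\mathcal U$, $|k|\le3s_0$ and $V(\theta\|\sigma)\ge v_*$. Put $\beta=4s_0^{-2}\log n$. Let $\nu$ be the complex measure with an atom of mass $\frac12$ at zero and density
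$$\frac{e^{-\beta s^2/2}}{2\pi\mathrm is}\qquad\text{on }\ n^{-4}\le|s|\le s_0 .$$
Its total variation is $O(\log n)$. Without the truncation, its principal-value Fourier transform would be exactly $\Phi(x/\sqrt\beta)$. Hence
$$f(x):=\int e^{\mathrm isx}\nu(ds)=\Phi(x/\sqrt\beta)+O(n^{-2}+n^{-4}|x|). \tag{9}$$
Define $\Psi(x)=\int e^{\mathrm isx}Y_n(s)\,\nu(ds)$ and $x_{\min}=\sum_{t\le n}D_t-R$.

**Proposition 9.** *There is an operator $\Omega\ge0$, independent of the admissible state, with $\operatorname{tr}\Omega\le Cn$ and the following property. Let $\mu$ be any $\mathcal F_n$-measurable probability measure on $[x_{\min},n^2]$, and put $\Psi_\mu=\int\Psi(x)\,\mu(dx)$. Then, for $0\le T\le1$,*
$$\sqrt{\operatorname{tr}T\rho^n}\le\|\Psi_\mu\|_{L^2}+e^{\beta/8+R/2}\sqrt{\operatorname{tr}T\Omega}+C/n .$$

*Proof.* For complex $u$ put
$$X(u)=\bigotimes_t\sigma_t^u\,e^{-u\log\theta_t}\,\omega_{J_t}^{1/2}.$$
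Then $\|T^{1/2}X(0)\|_{L^2}^2=\operatorname{tr}T\rho^n$.

Let $\operatorname{Re}u=\frac12$. The positive operator $Q_t=e^{-u\log\theta_t}\omega_{J_t}e^{-\bar u\log\theta_t}$ has, given $\mathcal F_t^-$ and $\pi$, conditional mean equal to the support projector of $\theta_t$. Averaging successively over $t=n,\dots,1$ gives $\mathbb E[\bigotimes_tQ_t|\pi]\le1$.

Given $\pi$, the state $\bigotimes_t\sigma_t$ belongs to a list $\mathcal L_\pi$ of at most $Cn$ states, indexed by $w$ and by whether $\mathcal B_2$ occurs. This list does not depend on $\rho^n$. By positivity,
$$X(u)X(u)^\dagger\le\sum_{\Sigma\in\mathcal L_\pi}\Sigma^u\Big(\bigotimes_tQ_t\Big)\Sigma^{\bar u}.$$
Consequently
$$\mathbb E\,X(u)X(u)^\dagger\le\Omega:=\mathbb E_\pi\sum_{\Sigma\in\mathcal L_\pi}\Sigma . \tag{10}$$

For each history, $X(u)=\sum_\lambda e^{-u\lambda}X_\lambda$ is a finite sum with real exponents $\lambda$. For $x\in[x_{\min},n^2]$ put $r=\sum_tD_t-x\le R$. Laplace inversion gives
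$$X(0)=\sum_\lambda\Phi\Big(\frac{\lambda-r}{\sqrt\beta}\Big)X_\lambda+\frac1{2\pi\mathrm i}\int_{\operatorname{Re}u=1/2}e^{\beta u^2/2+ur}X(u)\frac{du}u .$$
Since $e^{\mathrm isx}Y_n(s)=\sum_\lambda e^{\mathrm is(\lambda-r)}X_\lambda$, the first term is $\Psi(x)$ with the truncation of $\nu$ removed.

Average this identity over $\mu$. The omitted frequencies $|s|>s_0$ contribute $O(n^{-2})$. The omitted frequencies $|s|<n^{-4}$ contribute $O(n^{-2})$ in $L^2$, because $|x|\le n^2$ and $\|Y_n'(s)\|_{L^2}\le C\sqrt n$. By (10), the contour integral multiplied by $T^{1/2}$ has $L^2$ norm at most
$$e^{\beta/8+R/2}\sqrt{\operatorname{tr}T\Omega}\cdot\frac1\pi\int e^{-\beta y^2/2}dy .$$
The last factor is at most one. The triangle inequality completes the proof. ∎

### D. A Non-Asymptotic Bound for the Remaining Sites

On $\mathcal G$, we replace the adaptive states $\theta_t$ by the states $\vartheta_t$, which are known at time $\tau$. For $t>\tau$ put
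$$e_t=L^w(V_t)-L^w\big(V(\vartheta_t\|\sigma^w)\big),$$
and define
$$x_0=\sum_{t\le\tau}D_t+mL^w(\bar v_\tau)+C_1-R,\qquad x_1=x_0+\sum_{t>\tau}e_t.$$
The variable $x_0$ is $\mathcal F_\tau$-measurable, and $|e_t|\le C\delta_t/\sqrt n$. By (6), $x_{\min}\le x_1\le n^2$ on $\mathcal G$.

**Proposition 10.** *We have*
$$\mathbb E\big[1_{\mathcal G}\|\Psi(x_1)\|^2\big]\le\mathbb E\Big[1_{\mathcal G}\,\Phi\Big(\frac{x_0+N_\tau}{\sqrt{m\bar v_\tau}}\Big)\Big]+C\sqrt{\mathbb E[1_{\mathcal G}g_\tau]}+C\frac{\log n}{\sqrt n}.$$

*Proof.* In Steps 1–3 we condition on a history in $\mathcal G$ up to time $\tau$. Write $g=g_\tau$ and $k=s-s'$.

*Step 1: telescoping.* Put
$$Z_t(s)=e^{\mathrm is(x_0+e_{\tau+1}+\dots+e_t)}Y_t(s),\qquad\mathsf K_t(s,s')=\langle Z_t(s'),Z_t(s)\rangle,$$
$$\Upsilon_{t,u}=\prod_{t<l\le u}\varphi_{\vartheta_l,\sigma^w},\qquad\Delta_t(k)=e^{\mathrm ike_t}\varphi_{\theta_t,\sigma^w}(k)-\varphi_{\vartheta_t,\sigma^w}(k).$$
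Then $\|\Psi(x_1)\|^2=\iint\mathsf K_n\,\nu(ds)\bar\nu(ds')$. Lemma 8(2) gives
$$\mathbb E\mathsf K_u=\mathsf K_\tau\Upsilon_{\tau,u}(k)+\sum_{\tau<t\le u}\mathbb E[\mathsf K_{t-1}\Delta_t(k)]\,\Upsilon_{t,u}(k). \tag{11}$$
For $|k|\le3s_0$ and $p=0,1,2$, Lemma 1 gives
$$|\Delta_t^{(p)}(k)|\le C\delta_t(|k|+n^{-1/2})^{2-p}.$$

Let $u\ge n-qm/4$. A fraction at least $q/4$ of every interval $(t,u]$ with $t\ge\tau$ is regular. Thus $|\Upsilon_{t,u}(k)|\le e^{-c(u-t)k^2}$ for $|k|\le3s_0$. Moreover, every nonincreasing $\psi\ge0$ satisfies
$$\sum_{\tau<t\le u}\|\delta_t\|_{L^2}\,\psi(u-t+1)\le C\sqrt g\sum_{j=1}^m\psi(j). \tag{12}$$
Indeed, regular times have $\|\delta_t\|_{L^2}\le C\sqrt g$. The other times have $u-t+1\ge qm/4$, and $\sum_t\|\delta_t\|_{L^2}\le m\sqrt g$.

Inserting these estimates in (11), with $|\mathsf K_t|\le1$, gives
$$|\mathbb E\mathsf K_u(s,s')|\le e^{-cnk^2}+C\sqrt g\qquad(u\ge n-qm/4,\ |s|,|s'|\le s_0). \tag{13}$$

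*Step 2: one replacement.* Take $u=n$ in (11), fix $t$, and put $j=n-t+1$. Let $\alpha$ be $\Delta_t\Upsilon_{t,n}$ multiplied by a fixed smooth cutoff that equals one on $[-2s_0,2s_0]$ and vanishes outside $[-3s_0,3s_0]$.

Each factor of $\Upsilon_{t,n}$ has $|\varphi'|\le C|k|$ and $|\varphi''|\le C$. The product rule therefore gives
$$|\alpha^{(p)}(k)|\le C\delta_t\,j^{p/2-1}e^{-cjk^2}\qquad(p=0,1,2).$$
By Fourier inversion and two integrations by parts, $\alpha(k)=\int e^{\mathrm ikx}\hat\alpha(x)\,dx$, where
$$|\hat\alpha(x)|\le C\frac{\delta_t}j\cdot\frac{\sqrt j}{j+x^2},\qquad\int\hat\alpha=\alpha(0)=0 .$$

Put $\Xi(x)=\int e^{\mathrm isx}Z_{t-1}(s)\nu(ds)$. After integration against $\nu\otimes\bar\nu$, the $t$-th summand of (11) equals $\mathbb E\int\hat\alpha(x)\|\Xi(x)\|^2dx$.

Let $\xi,\xi'$ be independent Cauchy variables of scale $\sqrt j$, independent of everything else. Because $\int\hat\alpha=0$, we may subtract $\|\Xi(\xi')\|^2$ inside the integral. Hölder's inequality then bounds the modulus of the summand by
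$$\frac Cj\,\|\delta_t\|_{L^2}\,\|\Xi(\xi)\|_{L^4}\,\|\Xi(\xi)-\Xi(\xi')\|_{L^4}. \tag{14}$$

*Step 3: frequency decomposition.* Write $\Xi=\sum_{l\ge0}\Xi_l$. The piece $\Xi_0$ comes from $|s|\le n^{-1/2}$, and $\Xi_l$ comes from $2^{l-1}<\sqrt n|s|\le2^l$ for $l\ge1$. There are $O(\log n)$ nonzero pieces.

Let $l\ge1$. On the corresponding frequencies, $|\nu|$ has mass at most one and density at most $2^{-l}\sqrt n$. In particular, $\|\Xi_l(x)\|\le1$. Also
$$\big|\mathbb E[e^{\mathrm ik\xi}\mathsf K_{t-1}]\big|=e^{-\sqrt j|k|}\,|\mathbb E\mathsf K_{t-1}|\le Ce^{-c\sqrt n|k|}+C\sqrt g .$$
For $j\le qm/4$ this follows from (13), and for larger $j$ it follows from the first factor. Integrating gives
$$\mathbb E\|\Xi_l(\xi)\|^4\le\mathbb E\|\Xi_l(\xi)\|^2\le C(2^{-l}+\sqrt g).$$
On the other hand, $\|\Xi_l(\xi)-\Xi_l(\xi')\|\le\min\{2,\,2^l|\xi-\xi'|/\sqrt n\}$. The fourth moment of this bound is at most $C2^l\sqrt{j/n}$.

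Since $g\le n^{-1/4}$, we obtain $\sum_{l\ge1}\|\Xi_l(\xi)\|_{L^4}\le C$ and
$$\sum_{l\ge1}\|\Xi_l(\xi)-\Xi_l(\xi')\|_{L^4}\le C\sum_l\min\{2^{-l},2^l\sqrt{j/n}\}^{1/4}+Cn^{-1/32}\log n\le C(j/n)^{1/40}.$$

For $\Xi_0$, the usual bound on Dirichlet integrals gives $\big|\int_{|s|\le n^{-1/2}}e^{\mathrm isy}\nu(ds)\big|\le C$ for every real $y$. Hence $\|\Xi_0(x)\|\le C+\mathcal H+\mathcal H'$ for all $x$, where
$$\mathcal H=\int_{|s|\le n^{-1/2}}\|Y_\tau(s)-Y_\tau(0)\|\frac{ds}{|s|}$$
and $\mathcal H'$ is the same expression for $\bigotimes_{\tau<u<t}y_u$. Lemma 8(1) and Burkholder's inequality bound the conditional $L^4$ norm of $\mathcal H'$ by $C$. They also bound the unconditional $L^4$ norm of $\mathcal H$ by $C$.

Furthermore, $\|\Xi_0(\xi)-\Xi_0(\xi')\|\le|\xi-\xi'|/\sqrt n$. The conditional $L^4$ norm of this difference is therefore at most $C(1+\mathcal H)(j/n)^{1/8}$.

Altogether, (14) is at most
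$$C(1+\mathcal H)^2\,\|\delta_t\|_{L^2}\,j^{-1}(j/n)^{1/40}.$$
By (12), the sum over $t$ is at most $C(1+\mathcal H)^2\sqrt g$. We now remove the conditioning. By Cauchy–Schwarz, the total replacement error on $\mathcal G$ is at most $C\sqrt{\mathbb E[1_{\mathcal G}g_\tau]}$.

*Step 4: the main term.* In $\iint\mathsf K_\tau\Upsilon_{\tau,n}\,d\nu\,d\bar\nu$, replace $\langle Y_\tau(s'),Y_\tau(s)\rangle$ by $\mathbb E_\eta e^{\mathrm ikN_\tau}$. By Lemma 8(3), the expected error on $\mathcal G$ is at most
$$C\iint(|s|+|s'|)(\sqrt n|k|+nk^2)e^{-cnk^2}\,|\nu|(ds)\,|\nu|(ds')\le C\frac{\log n}{\sqrt n}.$$
Here we used $|s|\,|\nu|(ds)\le ds$ in one variable and the total variation of $\nu$ in the other.

What remains is the mean of $f(x_0+N_\tau+W)^2$. Given $\mathcal F_\tau$, the variable $W$ is a sum of independent centered Nussbaum–Szkoła variables with total variance $m\bar v_\tau\ge2mv_*$. By (9),
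$$f(y)^2\le1_{y\ge-C\log n}+C/n+Cn^{-4}y^2.$$
The Berry–Esseen theorem for $W$, together with $\mathbb E[1_{\mathcal G}(x_0+N_\tau+W)^2]\le Cn^2$, completes the proof. ∎

### E. Converse Part of Theorem 2

#### 1. The Accumulated Loss

Define
$$b_t=\mathbb E[1_{\mathcal A_t}g_t]+n^{-1}+n^{-1/2}1_{t<t_0},\qquad S=\sum_{t<\tau}b_t,\qquad\mathcal E=\frac{\sqrt{S\log n}+S/\log n}{\sqrt n}.$$
The events $\mathcal A_t$ decrease. By (7), $b_t$ is therefore nonincreasing, and
$$b_t\le S/t\quad(1\le t\le\tau),\qquad\mathbb E[1_{\mathcal A_t}(\bar v_u-\bar v_t)^2]\le Cb_t\quad(0\le t\le u\le\tau). \tag{15}$$
The increment $\Lambda_{t+1}-\Lambda_t$ has conditional mean $g_t$ and is at most $\log d$. Hence
$$\log n\le S\le\mathbb E\min\{\Lambda_\tau,K\sqrt n\}+C\log n. \tag{16}$$
In particular, $\log n/\sqrt n$, $b_\tau$ and $\sqrt{b_\tau}$ are all $O(\mathcal E)$.

#### 2. Sub-Optimal Histories

**Lemma 11.** *For a sufficiently large fixed $K$, the measure $\mu$ can be chosen on each $\mathcal B_l$ so that*
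$$\mathbb E[1_{\mathcal B_l}\|\Psi_\mu\|^2]\le\tfrac12p_0\Pr[\mathcal B_l]+C\mathcal E\qquad(l=1,2,3).$$

*Proof.* On $\mathcal B_3$, take the point mass at $x_{\min}$. Then $\|\Psi_\mu\|\le C\log n$, while $\Pr[\mathcal B_3]\le n^{1/4}b_\tau\le Cn^{-3/4}S\log n$. This settles $l=3$.

Let $\mathcal B\in\mathcal F_\tau$, and let $\Delta$ be a fixed positive multiple of $\sqrt n$. Choose $\mu$ to be the symmetric triangular distribution on $[x_{\min},x_{\min}+\Delta]$. The modulus of its characteristic function $\hat\mu$ is deterministic and has integral $4\pi/\Delta$. Write
$$\Psi_\mu=Y_n(0)\int f\,d\mu+\int\hat\mu(s)\big(Y_n(s)-Y_n(0)\big)\nu(ds).$$
By (9), the first term has norm at most $1_{x_{\min}>-2\Delta}+C/n$. By Lemma 8(1), the second term times $1_{\mathcal B}$ has $L^2$ norm at most $\frac2\Delta\sup_s\|1_{\mathcal B}N_n(s)\|_{L^2}$.

Split $N_n(s)$ at time $\tau$. Martingale orthogonality, (8) and the fourth-moment bound give
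$$\mathbb E[1_{\mathcal B}\|\Psi_\mu\|^2]\le2\Pr[\mathcal B,\ x_{\min}>-2\Delta]+\frac8{\Delta^2}\mathbb E\Big[1_{\mathcal B}\Big(v_*n+\sum_{t>\tau}V_t\Big)\Big]+\frac Cn. \tag{17}$$

On $\mathcal B_1$, inequality (6) and $R\ge n\chi-C\sqrt n$ give $x_{\min}\le(C-K/2)\sqrt n$, with $C$ independent of $K$. Take $\Delta=K\sqrt n/8$. For large $K$, the first term of (17) vanishes and the second is at most $\frac12p_0\Pr[\mathcal B_1]$. This fixes $K$.

On $\mathcal B_2$, put $\bar V=m^{-1}\sum_{t>\tau}V_t$. Lemma 1 gives
$$\bar V\le2v_*+Cn^{-1/4}+\frac Cm\sum_{t>\tau}\delta_t .$$
By Lemma 7 and Markov's inequality, $\Pr[\mathcal B_2,\ \bar V>3v_*]\le Cb_\tau$. When $\bar V\le3v_*$, inequality (6) and Proposition 6(a) give
$$\sum_{t\le n}D_t\le nL^-(\bar V)+C\tau/\sqrt n+C\le G_n-a\sqrt n/2 .$$
With $\Delta=a\sqrt n/4$, the right side of (17) is at most $512v_*a^{-2}\Pr[\mathcal B_2]+Cb_\tau$. The choice of $v_*$ finishes the proof. ∎

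#### 3. The Remaining Histories

On $\mathcal G$, let $\mu$ be the point mass at $x_1$. Put
$$U=\frac{B_\tau-z\sqrt n}{\sqrt m},\qquad\Theta=\frac{\min\{\Lambda_\tau,K\sqrt n\}+A\log n}{\sqrt n}.$$
For large $n$ we have $\Theta\le K+1$. By (8), $|U|\le2+2|z|$ outside an event of probability at most $n^{-4}$.

**Lemma 12.** *$\mathbb E[1_{\mathcal G}\|\Psi_\mu\|^2]\le\mathbb E[1_{\mathcal G}(\Phi(U)-c\Theta)]+C\mathcal E$.*

*Proof.* We estimate $x_0$ and $N_\tau$ in Proposition 10.

*The drift.* By (6) and Proposition 6(b),
$$x_0\le-z\sqrt{n\bar v_\tau}-\tfrac12\Lambda_\tau-A\log n+E_1, \tag{18}$$
where
$$E_1=\Big|\sum_{t=1}^\tau\big(L_t(V_t)-L_t(\bar v_{t-1})\big)\Big|+\sum_{t=1}^\tau\big|L_t(\bar v_{t-1})-L^w(\bar v_\tau)\big|+C\sqrt n(\bar v_\tau-w)^2+C .$$
The first sum is a martingale with increments $O(n^{-1/2})$, so its $L^1$ norm is $O(1)$.

In the second sum, the terms $t\le t_0$ contribute $O(\log n)$. Each later term is at most $C|\bar v_{t-1}-\bar v_\tau|/\sqrt n$. By (15), their total expectation on $\mathcal G$ is at most $C\sqrt S$.

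On $\mathcal G$ we also have $|\bar v_\tau-w|\le|\bar v_\tau-\bar v_{t_0}|+Cn^{-1/4}$. The third term thus has expectation on $\mathcal G$ at most $C\sqrt n\,b_{t_0}+C\le CS/\log n$. Altogether, $\mathbb E[1_{\mathcal G}E_1]\le C\sqrt n\,\mathcal E$.

*The fluctuation.* By the definition of $B_t$,
$$N_\tau-r_\tau B_\tau=\sum_{t<\tau}(r_t-r_\tau)(B_{t+1}-B_t)-\sum_{t<\tau}(r_t^2-\bar v_t)^{1/2}\eta_{t+1}'.$$
On $\mathcal G$, we have $r_t^2-\bar v_t\le(\bar v_t-\bar v_\tau)^2/v_*$. By independence of the signs and (15), the second sum has $L^2$ norm at most $C\sqrt S$ on $\mathcal G$.

In the first sum, the term $t=0$ is $O(1)$ in $L^1$. Group the others into blocks $2^l\le t<\min\{2^{l+1},\tau\}$. Within a block, write
$$r_t-r_\tau=(r_t-r_{2^l})+(r_{2^l}-r_\tau)$$
and use $1_{\mathcal G}\le1_{\mathcal A_{2^l}}$. Note that $|r_t-r_u|\le C|\bar v_t-\bar v_u|$. Apply martingale orthogonality to the first part and Cauchy–Schwarz to the second. By (15), the block has $L^1$ norm at most $C(2^lb_{2^l})^{1/2}$ on $\mathcal G$.

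Since $b_t$ is nonincreasing, $\sum_l2^lb_{2^l}\le2S$. There are $O(\log n)$ blocks, so
$$\mathbb E\big[1_{\mathcal G}|N_\tau-r_\tau B_\tau|\big]\le C\sqrt{S\log n}. \tag{19}$$

On $\mathcal G$, we have $r_\tau^2=\bar v_\tau\in[2v_*,V_+]$. Since $\Phi$ is increasing and Lipschitz, Proposition 10 with (18) and (19) gives
$$\mathbb E[1_{\mathcal G}\|\Psi_\mu\|^2]\le\mathbb E[1_{\mathcal G}\Phi(U-c\Theta)]+C\mathcal E.$$
Outside the exceptional event in (8), both $U$ and $\Theta$ lie in fixed bounded intervals. There $\Phi'$ is bounded below, which proves the lemma. ∎

#### 4. Completing the Proof

We have $\Phi(U)\ge p_0$ with probability at least $1-n^{-4}$. Decrease $c$ so that $c(K+1)\le p_0/2$. Lemmas 11 and 12 then give
$$\|\Psi_\mu\|_{L^2}^2\le\mathbb E\Phi(U)-c\,\mathbb E\Theta+C\mathcal E .$$

Let $\psi_t(b)=\Phi\big((b-z\sqrt n)/\sqrt{n-t}\big)$. Then $\psi_t$ is the convolution of $\psi_{t+1}$ with the standard normal law, and $|\psi_t'''|\le Cn^{-3/2}$ for $t\le\tau$. The increments of $B_t$ have conditional mean zero, variance one and bounded third absolute moment. Taylor expansion at each step gives
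$$\mathbb E\Phi(U)=\mathbb E\psi_\tau(B_\tau)=\psi_0(0)+O(n^{-1/2})=1-\varepsilon+O(n^{-1/2}).$$
Using (16), we conclude that
$$\sqrt n\,\big(\|\Psi_\mu\|_{L^2}^2-(1-\varepsilon)\big)\le-cS-cA\log n+C\Big(\log n+\sqrt{S\log n}+\frac S{\log n}\Big).$$
For large $n$, the last term is at most $cS+C'\log n$. Neither $c$ nor $C'$ depends on $A$. We can therefore fix $A$ such that, for every admissible state,
$$\|\Psi_\mu\|_{L^2}^2\le1-\varepsilon-\frac{\log n}{\sqrt n}.$$

Finally, take a code of size $M$ and average error at most $\varepsilon$. Apply Proposition 9 to each output state and its decoding operator. The decoding operators sum to the identity, and $\Omega$ is common to all messages. Minkowski's inequality over the messages gives
$$\sqrt{1-\varepsilon}\le\sqrt{1-\varepsilon-\frac{\log n}{\sqrt n}}+\frac Cn+e^{\beta/8+R/2}\sqrt{\frac{\operatorname{tr}\Omega}M}.$$
Thus $M\le n\,e^{\beta/4+R}\operatorname{tr}\Omega$ for large $n$. Since $\beta=O(\log n)$ and $\operatorname{tr}\Omega\le Cn$, this proves $\log M\le G_n+O(\log n)$. Theorem 2 and Corollary 3 follow. ∎

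## Appendix A: Proof of Lemma 1

Jensen's inequality for the Nussbaum–Szkoła variable gives
$$D(\theta\|\theta')\ge-2\log\operatorname{tr}\sqrt\theta\sqrt{\theta'}\ge2-2\operatorname{tr}\sqrt\theta\sqrt{\theta'}=\delta^2.$$

For complex $|k|\le\frac12$, the function $x\mapsto x^{2+2\mathrm ik}$ is $3$-Lipschitz on $[0,1]$. A scalar Lipschitz bound holds for Hermitian matrices in Hilbert–Schmidt norm, as one sees by expanding in the two eigenbases. Thus $\|\theta\,\theta^{\mathrm ik}-\theta'\theta'^{\,\mathrm ik}\|\le3\delta$. Likewise, $\sigma\mapsto\sigma^{-\mathrm ik}$ is uniformly bounded and Lipschitz on $\mathcal U$.

On this disc, the holomorphic function $\operatorname{tr}(\theta\,\theta^{\mathrm ik}\sigma^{-\mathrm ik})$ is therefore bounded, and it changes by at most $C\delta+C\|\sigma-\sigma'\|_1$ when the states are replaced. Cauchy's estimates give the moment bound and the Lipschitz bounds for $D$ and $V$. They also give $|\varphi''_{\theta,\sigma}-\varphi''_{\theta',\sigma}|\le C\delta$ on $|k|\le\frac14$. The difference $\varphi_{\theta,\sigma}-\varphi_{\theta',\sigma}$ and its first derivative vanish at zero, so integration finishes the proof. ∎

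## Appendix B: Proof of Lemma 8

We drop the time index where possible and write $\omega=\omega_{J_t}$ and $Q=\log\theta$. One-step expectations are conditional on $\mathcal F_t^-$, so $\mathbb E\omega=\theta$.

*Parts 1 and 2.* Since $\theta^{\mathrm is}$ commutes with $\theta$, we have $\mathbb E\zeta(s)=\operatorname{tr}\theta\ell(s)=0$ and $\mathbb E\zeta(s)^2=\operatorname{tr}\theta\ell(s)^2=V_t$. Also $|\zeta(s)|\le2(\operatorname{tr}\omega Q^2)^{1/2}+C$. Convexity of $x\mapsto\cosh(\sqrt x/2)$ gives
$$\mathbb E\cosh\big(\tfrac12(\operatorname{tr}\omega Q^2)^{1/2}\big)\le\operatorname{tr}\theta\cosh(Q/2)\le\sqrt d,$$
which proves the exponential moment bound.

The unitary $u(s)=e^{-\mathrm isD}\sigma^{-\mathrm is}\theta^{\mathrm is}$ satisfies $u'=\mathrm iu\ell$. Hence $\|Y_t'(s)\|^2$ is the second moment of $\sum_{l\le t}\ell_l(s)$ in the product state $\bigotimes_{l\le t}\omega_{J_l}$. This equals $\mathbb E_\eta N_t(s)^2$. Part 2 follows from $\operatorname{tr}\big(\theta\,u(s')^\dagger u(s)\big)=\varphi_{\theta,\sigma}(s-s')$.

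*Part 3.* Put $b=|s|+|s'|$, $\kappa=\langle y(s'),y(s)\rangle$ and $\kappa^0=\mathbb E_\eta e^{\mathrm ik\zeta(0)}$. Since $\log\sigma$ is bounded,
$$\|y'(x)\|^2+\|y''(x)\|\le C\big(1+\|Q^2\omega^{1/2}\|\big)$$
for all real $x$. The right side is bounded in $L^2$, because $\operatorname{tr}\theta Q^4\le C$. From $\kappa-1=\int_{s'}^s\langle y(s'),y'(x)\rangle\,dx$ we get
$$\|\kappa-1\|_{L^2}\le C|k|,\qquad\|\kappa-1-\mathrm ik\operatorname{tr}\omega\ell(0)\|_{L^2}\le Cb|k| .$$
The second estimate also holds for $\kappa^0$, so $\|\kappa-\kappa^0\|_{L^2}\le Cb|k|$. Both $\mathbb E\kappa$ and $\mathbb E\kappa^0$ equal $1-k^2V_t/2+O(|k|^3)$. Therefore
$$|\mathbb E\,\bar\kappa(\kappa-\kappa^0)|\le|\mathbb E(\kappa-\kappa^0)|+\|\kappa-1\|_{L^2}\|\kappa-\kappa^0\|_{L^2}\le Cbk^2 .$$

Let $d_t=\prod_{l\le t}\kappa_l-\prod_{l\le t}\kappa_l^0$. Then $d_t=d_{t-1}\kappa_t+(\kappa_t-\kappa_t^0)\prod_{l<t}\kappa_l^0$, and $|\kappa_l|,|\kappa_l^0|\le1$. Taking unconditional norms,
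$$\|d_t\|_{L^2}^2\le\|d_{t-1}\|_{L^2}^2+Cbk^2\|d_{t-1}\|_{L^2}+Cb^2k^2 .$$
Thus $d_*=\max_t\|d_t\|_{L^2}$ satisfies $d_*^2\le Cnbk^2d_*+Cnb^2k^2$. This gives $d_*\le Cb(nk^2+\sqrt n|k|)$. ∎
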